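\documentclass[preprint,a4paper,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{subroutine}{Subroutine}
\newcommand{\re}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\begin{frontmatter}

\title{One Allocation for All Concave Utilities under\\ Several Systems of Ascending Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under one system of linear ascending constraints, a single vector, the taut string, is optimal for
every $d$-separable concave utility. This paper asks what survives when the variables must obey $k$
such systems, each in its own order. We determine exactly by which factors the $k$ systems must be
enlarged so that one vector is always as good as the original optimum for every utility. In
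particular, some feasible allocation is within a factor
$\gamma_k=\min_{c\ge0}\{c+kc/(\exp(c)-1)\}$ of optimal for all nonnegative utilities at once, whatever
the number of variables, the weights and the capacities. No smaller factor is possible, even for
$\alpha$-fair utilities alone. We have $\gamma_1=1$, $\gamma_2=2$, $\gamma_3\approx2.746$ and
$\gamma_k=\ln k+\ln\ln k+1+o(1)$. The allocation is found by an algorithm that works with $k$ taut
strings, and the guarantee holds whenever each variable takes part in at most $k$ polymatroid
constraints.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

We study a separable optimization problem whose variables are subject to ascending constraints in
several different orders. Let $E=\{1,2,\ldots,n\}$ and fix weights $d_e>0$, $e\in E$. For
$i=1,\ldots,k$, let $\sigma_i$ be a permutation of $E$ and let $0<C_i(1)\le\cdots\le C_i(n)$. A
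\emph{utility} is a continuous, concave, nondecreasing function $\phi:[0,\infty)\to[-\infty,\infty)$
that is finite on $(0,\infty)$. The problem is
\begin{align}
\text{Problem}~\Pi^{(k)}:~~\text{Maximize}~~ & U_\phi(x):=\sum_{e\in E}d_e\,\phi\Big(\frac{x(e)}{d_e}\Big)
   \quad\text{over } x\in\re_+^E \label{eqn:obj}\\
\text{subject to}~~ & \sum_{j=1}^{l}x(\sigma_i(j))\le C_i(l),\quad 1\le l\le n,~1\le i\le k.
   \label{eqn:ladders}
\end{align}
We call the $n$ constraints with a given $i$ a \emph{ladder}, and $C_i(l)$ the \emph{height} of the
variable $\sigma_i(l)$ in that ladder. Let $P_i$ be the set of nonnegative vectors that satisfy ladder
$i$, let $P=P_1\cap\cdots\cap P_k$, and let $\OPT(\phi)$ be the optimal value. The \emph{$\alpha$-fair}
utilities that we use are $\phi_\alpha(u)=u^{1-\alpha}$, $0<\alpha<1$.

The case $k=1$ is the $d$-separable problem in the survey of Akhil and Sundaresan
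\cite[Sec.~6]{AS}. Their constraints bound the initial partial sums from below and fix the total.
Subtracting them from the total gives one ladder in the reverse order, and a nondecreasing utility
has a maximizer that uses up the total. More than one ladder is needed in situations such as the
following.
\begin{itemize}
\item Flows are merged along a line of links near their sources and are split along another line near
their destinations. The order of joining differs from the order of leaving.
\item A product is assembled from $k$ graded components, each of which allows downward substitution.
Each component ranks the customer classes differently.
\end{itemize}

With one ladder the solution does not depend on $\phi$. Veinott \cite{Vei} described it as a taut
string. It is Fujishige's lexicographically optimal base \cite{Fuj}, and the same independence holds
on every polymatroid; see \cite[Lem.~1]{AS} and \cite{SGH}. A planner therefore need not know the
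utility, and need not choose between throughput and fairness. With two ladders this is no longer
true, and we ask how much is lost.

Call a vector $z\in\re_+^E$, not necessarily feasible, \emph{universal} if
$U_\phi(z)\ge\OPT(\phi)$ for every utility $\phi$. For which $\rho=(\rho_1,\ldots,\rho_k)$ does
$\rho_1P_1\cap\cdots\cap\rho_kP_k$ contain a universal vector in every instance? Define
\begin{equation}\label{eqn:r}
 r(b_0,b):=\int_0^1\frac{du}{b+b_0u}\qquad(b_0\ge0,~b>0).
\end{equation}
We prove that the answer is the set
\begin{equation}\label{eqn:region}
\begin{split}
 \cR_k:=\Big\{\rho:~&\rho_i\ge r(b_0,b_i)\text{ for }1\le i\le k,\text{ for some}\\
 &b_0\ge0,~b_1,\ldots,b_k>0\text{ with }b_0+b_1+\cdots+b_k=1\Big\}.
\end{split}
\end{equation}
For two ladders the condition reads $1/\rho_1+1/\rho_2\le1$. The least $\gamma$ with
$(\gamma,\ldots,\gamma)\in\cR_k$ is
\begin{equation}\label{eqn:gamma}
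 \gamma_k:=\min_{c\ge0}\Big\{c+\frac{kc}{\exp(c)-1}\Big\},
\end{equation}
where the expression in braces is read as $k$ at $c=0$. Dividing the universal vector by $\gamma_k$
gives a feasible allocation that earns at least $\OPT(\phi)/\gamma_k$ for every nonnegative utility.

Approximating many objectives with one solution has been studied under the names prefix-sum fairness
and approximate majorization, by Kleinberg, Rabani and Tardos \cite{KRT}, Kumar and Kleinberg
\cite{KK}, and Goel and Meyerson \cite{GM}. The general guarantee of \cite{GM} is logarithmic in the
ratio of the best average allocation to the best minimum allocation. For bandwidth allocation with
$n$ flows, $m$ links and capacity ratio $R$, Cho and Goel \cite{CG} obtain
$O(\log\max\{n,m,R\})$. These bounds grow with the instance even for two ladders, since a variable
can appear in $n$ constraints of a single ladder. Our factor depends on $k$ alone and is exact. For
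bandwidth allocation it gives the exact factor $\gamma_k$ when every route has at most $k$ links.
Banerjee, Deo-Campo Vuong and Kleinberg \cite{BDK} recently proved a universality result of another
kind, for polymatroids that arrive online. There the feasible sets are added rather than intersected,
and an offline optimum common to all utilities still exists.

Several of our tools come from online algorithms. Exponential prices give an $O(\log k)$ ratio for
online packing with one linear objective (Buchbinder and Naor \cite{BN}), and Tr\"obst and Udwani
\cite{TU} found the leading constant for fractional hypergraph matching. The levels of
Section~\ref{sec:prelim}, and a potential built from them, were used by Hathcock et al.\ \cite{HJPSZ}.
Our hard instance is modelled on the one that Gamlath et al.\ \cite{GKMSW} gave for bipartite matching
with edge arrivals. To extend it to $k$ ladders we use a theorem of Blanchet et al.\ \cite{BLLW} on
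sums of dependent random variables. The constant $\gamma_k$ is known in that subject as the factor by
which the harmonic mean of $k$ dependent $p$-values must be multiplied (Vovk and Wang \cite{VW}).

Section~\ref{sec:prelim} collects the facts that we need. Section~\ref{sec:results} gives the
algorithm and states the main results, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:other} treats two other ways of imposing several systems of ascending constraints,
for which the answers are different. The algorithm is analyzed in the appendix.

To our knowledge, the region $\cR_k$, the algorithm that attains it, and the resulting sharp factor
for simultaneous optimization are new.

\section{Preliminaries}
\label{sec:prelim}

A \emph{polymatroid} $(E,g)$ consists of a finite set and a nondecreasing submodular function $g$ on
its subsets with $g(\emptyset)=0$. We always assume $g(\{e\})>0$ for all $e$, since other variables
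are forced to be zero. Write $x(A)=\sum_{e\in A}x(e)$ and
\[
 P(g)=\{x\in\re_+^E:~x(A)\le g(A)\text{ for all }A\subseteq E\}.
\]
A ladder is the case in which $g(A)$ is the largest height of an element of $A$. Upper bounds on the
individual variables can be absorbed into any one polymatroid \cite[Prop.~1]{AS}, so they do not
increase $k$.

We need to measure how heavily a polymatroid is loaded at an element. For $x\in\re_+^E$ and $s\ge0$
let
\begin{equation}\label{eqn:F}
 F(s;x):=\max_{A\subseteq E}\{x(A)-s\,g(A)\}.
\end{equation}
For $s>0$, we have $x\in sP(g)$ if and only if $F(s;x)=0$. By submodularity the maximizers in
(\ref{eqn:F}) are closed under union. Let $A(s;x)$ be the largest one. It is empty for large $s$.
The \emph{level} of $e$ is
\[
 \ell(e;x):=\sup\{s>0:~e\in A(s;x)\},
\]
with $\sup\emptyset=0$. The following properties are elementary (compare \cite{Fuj,HJPSZ}). We write
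$\mathbf 1_e$ for the unit vector at $e$.

\begin{lemma}\label{lemma:level}
The levels have the following properties.
\begin{enumerate}
\item[(a)] $A(s;x)=\{e:\ell(e;x)\ge s\}$ for $s>0$.
\item[(b)] $\ell(e;x)$ is nondecreasing in $x$, $\ell(e;tx)=t\,\ell(e;x)$ for $t>0$, and
$\ell(e;x)\ge x(e)/g(\{e\})$.
\item[(c)] If $x'\ge x$ and $x'(e)>x(e)>0$, then $\ell(e;x')>\ell(e;x)$.
\item[(d)] Let $x'=x+\delta\mathbf 1_e$ with $\delta>0$. Then $F(s;x')-F(s;x)$ is at most $\delta$ for
all $s$, and is zero for $s>\ell(e;x')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $x/s\le x'/s'$, and put $A=A(s;x)$, $A'=A(s';x')$. Optimality of $A$ and submodularity give
\[
 \frac{x'(A\setminus A')}{s'}\ge\frac{x(A\setminus A')}{s}\ge g(A)-g(A\cap A')\ge g(A\cup A')-g(A').
\]
So $A\cup A'$ is a maximizer for $(s',x')$, and $A\subseteq A'$. Thus $A(s;x)$ depends only on $x/s$
and grows with it. If $\ell(e;x)>0$, one fixed set containing $e$ is a maximizer along a sequence
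$s\uparrow\ell(e;x)$, and hence at the limit. This proves (a) and the first two claims of (b). If
$s\le x(e)/g(\{e\})$, adding $e$ to a set cannot decrease $x(A)-sg(A)$, which gives the third.

For (c) we may assume, by (b), that $x'=x+\delta\mathbf 1_e$. At $s=\ell(e;x)>0$ a maximizer for $x$
contains $e$. For $x'$ this set beats every set without $e$ by at least $\delta$, so it still beats
them when $s$ is increased slightly.

The first claim in (d) is clear. If $s>\ell(e;x')$, the maximizer $A(s;x')$ omits $e$ and so has the
same value for $x$ as for $x'$.
\end{proof}

For a ladder, the levels are the slopes of a taut string.

\begin{prop}\label{prop:string}
Consider a ladder with order $\sigma$ and heights $C(1)\le\cdots\le C(n)$, and let
$X_l=\sum_{j\le l}x(\sigma(j))$. Then $\ell(\sigma(l);x)$ is the left derivative at $C(l)$ of the least
concave majorant of the points $(0,0),(C(1),X_1),\ldots,(C(n),X_n)$. All $n$ levels can be computed in
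$O(n)$ steps.
\end{prop}

\begin{proof}
Adding to a set all the elements that precede its last one does not change $g$. Hence
$A(s;x)=\{\sigma(1),\ldots,\sigma(j)\}$, where $j$ is the largest maximizer of $X_j-sC(j)$, with
$X_0=C(0)=0$. Now $C(j)$ is the abscissa of the rightmost point at which a supporting line of slope
$s$ touches the majorant, and $j$ is the largest index with that abscissa. So $l\le j$ exactly when
the left derivative at $C(l)$ is at least $s$. After keeping only the highest point at each abscissa,
the String Algorithm \cite[Sec.~7]{AS} finds the majorant in $O(n)$ steps.
\end{proof}

The lower bound uses the following result of Blanchet, Lam, Liu and Wang
\cite[Th.~2(ii), with $t=0$]{BLLW}.

\begin{thm}\label{thm:bllw}
Let $\mu_1,\ldots,\mu_k$ be distributions on $\re$, each with a decreasing density on its support,
and let $G_1,\ldots,G_k$ be their quantile functions. Then
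\[
 \sup\ \operatorname*{ess\,inf}\,(Y_1+\cdots+Y_k)
 =\inf\ \sum_{i=1}^k\frac1{b_0}\int_{b_i}^{b_i+b_0}G_i(1-t)\,dt .
\]
The supremum is over all joint distributions with $Y_i\sim\mu_i$. The infimum is over $0<b_0<1$ and
$b_1,\ldots,b_k\ge0$ with $b_0+\cdots+b_k=1$.
\end{thm}

\section{Main Results}
\label{sec:results}

We state the algorithm in a more general setting than $\Pi^{(k)}$. Let $(E_i,g_i)$, $i\in I$, be
finitely many polymatroids whose ground sets cover $E$, and let $I(e)=\{i:e\in E_i\}$. The feasible
set $P$ consists of the vectors whose restriction to $E_i$ lies in $P(g_i)$ for every $i$. We attach
the subscript $i$ to the quantities $F$, $A$ and $\ell$ of the $i$th polymatroid. Fix $b_0\ge0$ and
$b_i>0$, $i\in I$, such that
\begin{equation}\label{eqn:budget}
 b_0+\sum_{i\in I(e)}b_i\le1\qquad(e\in E).
\end{equation}
Let $\psi_i(s)=b_i(\exp(b_0s)-1)/b_0$, read as $b_is$ when $b_0=0$. This function is convex and
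strictly increasing, and
\begin{equation}\label{eqn:ode}
 \psi_i(0)=0,\qquad\psi_i'=b_i+b_0\psi_i,\qquad\psi_i\big(r(b_0,b_i)\big)=1 .
\end{equation}
Define the \emph{price} of $e$ at $z$ to be
\[
 q(e;z):=\sum_{i\in I(e)}\psi_i\big(\ell_i(e;z)\big).
\]
For $S\subseteq E$, let $d_S$ be the vector that equals $d$ on $S$ and is zero elsewhere.

The algorithm sets the variables in groups, in increasing order of $z(e)/d_e$. A group is set when its
own load, added to that of the earlier groups, raises the price of each of its members to at least
one. The load of the other unset variables is not counted.

\begin{algorithm}\label{alg:main}
Start with $z=0$ and $R=E$. For $j=1,2,\ldots$, carry out the following stage.
\begin{itemize}
\item For a nonempty $S\subseteq R$, let $\lambda(S)$ denote the solution $\lambda>0$ of
\begin{equation}\label{eqn:root}
 Q(S,\lambda):=\min_{e\in S}q(e;z+\lambda d_S)=1 .
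\end{equation}
\item Use Subroutine~\ref{sub:peel} to find $\lambda_j=\min_S\lambda(S)$ and the largest set $S_j$ that
attains the minimum.
\item Set $z\leftarrow z+\lambda_jd_{S_j}$ and $R\leftarrow R\setminus S_j$.
\item If $R$ is empty, return $z$.
\end{itemize}
\end{algorithm}

The minimum is over exponentially many sets, but it is enough to examine $|R|$ of them. The
subroutine follows the smallest-last ordering of Matula and Beck \cite{MB}.

\begin{subroutine}\label{sub:peel}
The input is $z$ and $R$. The output is $(S_j,\lambda_j)$.
\begin{enumerate}
\item Initialize $S=R$.
\item While $S$ is nonempty, solve (\ref{eqn:root}), record the pair $(S,\lambda(S))$, and delete from
$S$ one element that attains the minimum in (\ref{eqn:root}).
\item Return the earliest recorded pair whose $\lambda(S)$ is least.
\end{enumerate}
\end{subroutine}

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg:main} is well defined, and it ends after solving at most $n(n+1)/2$ monotone
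equations in one unknown. Its output $z$ has the following properties.
\begin{enumerate}
\item[(a)] For each $i\in I$, the restriction of $z$ to $E_i$ lies in $r(b_0,b_i)\,P(g_i)$.
\item[(b)] For each $\lambda>0$, the set $L=\{e:z(e)\le\lambda d_e\}$ satisfies
$z(L)\ge\max_{y\in P}y(L)$.
\item[(c)] The vector $z$ is universal.
\end{enumerate}
\end{thm}

The proof is in the appendix. Property (b) says that the users below any given level receive together
at least as much as any feasible allocation could give them. It takes the place of the fact that a
taut string bends only where it touches a pin. For $k=1$, $b_0=0$ and $b_1=1$, the output is feasible
and universal, so it is the taut-string solution. For $k$ ladders, Proposition~\ref{prop:string} shows
that one evaluation of $Q(S,\lambda)$ takes $O(kn)$ steps.

By Theorem~\ref{thm:upper}, every $\rho\in\cR_k$ suffices for problem $\Pi^{(k)}$. No other $\rho$
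does, even if we ask only for $\alpha$-fair utilities that are arbitrarily close to linear.

\begin{thm}\label{thm:lower}
Let $\rho\in(0,\infty)^k\setminus\cR_k$ and $0<\epsilon<1$. There is an instance of $\Pi^{(k)}$, with
all $d_e=1$, in which every $z\in\rho_1P_1\cap\cdots\cap\rho_kP_k$ satisfies
$U_{\phi_\alpha}(z)<\OPT(\phi_\alpha)$ for some $\alpha\in(0,\epsilon)$.
\end{thm}

This is proved in Section~\ref{sec:lower}. Jensen's inequality gives $r(b_0,b)\ge1/(b+b_0/2)$, with
equality when $b_0=0$. Therefore $\cR_1=[1,\infty)$, and $\cR_2$ consists of the positive $\rho$ with
$1/\rho_1+1/\rho_2\le1$. For feasible allocations the two theorems give the following.

\begin{cor}\label{cor:gamma}
If every variable belongs to at most $k$ of the polymatroids, there is an $x\in P$ such that
$\gamma_kx$ is universal. In particular,
\[
 U_\phi(x)\ge\OPT(\phi)/\gamma_k\qquad\text{for every utility with }\phi(0)\ge0 .
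\]
For each $0<\gamma<\gamma_k$ there is an instance of $\Pi^{(k)}$, with all $d_e=1$, in which every
$x\in P$ has $U_{\phi_\alpha}(x)<\OPT(\phi_\alpha)/\gamma$ for some $\alpha$.
\end{cor}

\begin{proof}
Take $b_i=a\in(0,1/k]$ for all $i\in I$ and $b_0=1-ka$. Writing $a=1/(\exp(c)+k-1)$ with $c\ge0$, we
find that $r(1-ka,a)$ is the expression in (\ref{eqn:gamma}). Choose the best $c$ and let
$x=z/\gamma_k$, with $z$ from Theorem~\ref{thm:upper}. Since $\gamma_k\ge1$, concavity and $\phi(0)\ge0$
give $U_\phi(\gamma_kx)\le\gamma_kU_\phi(x)$.

Conversely, suppose that $(b_0,\ldots,b_k)$ shows $(\gamma',\ldots,\gamma')\in\cR_k$, and let $a$ be the
mean of $b_1,\ldots,b_k$. Then $\gamma'\ge r(b_0,\min_{i\ge1}b_i)\ge r(1-ka,a)\ge\gamma_k$. So
Theorem~\ref{thm:lower} applies to $(\gamma',\ldots,\gamma')$ for any $\gamma'\in(\gamma,\gamma_k)$.
Choose $\epsilon$ so that $(\gamma')^{1-\alpha}\ge\gamma$ for all $\alpha<\epsilon$. For each $x\in P$
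there is then an $\alpha$ with
$\gamma U_{\phi_\alpha}(x)\le U_{\phi_\alpha}(\gamma'x)<\OPT(\phi_\alpha)$.
\end{proof}

Some values of the constant are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$k$ & 1 & 2 & 3 & 4 & 10 & 100\\ \hline
$\gamma_k$ & 1 & 2 & 2.746 & 3.219 & 4.560 & 7.459
\end{tabular}
\end{center}
For $k\ge3$ the minimizer in (\ref{eqn:gamma}) is positive and satisfies
$(\exp(c)-1)^2=k((c-1)\exp(c)+1)$. As $k\to\infty$ this forces $c\to\infty$ and $\exp(c)\sim kc$, so
$\gamma_k=\ln k+\ln\ln k+1+o(1)$.

When all $d_e=1$, the sum of the $j$ smallest components of $x$ equals
$\max_{\lambda\ge0}\{\sum_e\min(x(e),\lambda)-(n-j)\lambda\}$. Hence, for every $j$, the $j$ smallest
components of the $x$ in Corollary~\ref{cor:gamma} add up to at least $1/\gamma_k$ times the
corresponding sum for any feasible vector. This is the approximate majorization of \cite{KK,GM}.

One might hope to get such an $x$ by maximizing a well-chosen fixed utility, as in the case $k=1$.
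This cannot give a factor below $k$.

\begin{prop}\label{prop:fixed}
Let $k\ge2$ and $0<\gamma<k$, and let $\phi^*$ be a strictly concave utility that is differentiable on
$(0,\infty)$. In some instance of $\Pi^{(k)}$, the maximizer $x$ of $U_{\phi^*}$ has
$U_\phi(x)<\OPT(\phi)/\gamma$ for a utility with $\phi(0)=0$.
\end{prop}

\begin{proof}
Take variables $0,1,\ldots,k$ with weights $M,1,\ldots,1$. In ladder $i$, give height $C$ to $0$ and
$i$, and height $kC$ to the others. The constraints reduce to $x(0)+x(i)\le C$, $1\le i\le k$. The
maximizer has $x(i)=C-x(0)$. Along this line the derivative of the objective with respect to $x(0)$
is $h(x(0)/M)-k\,h(C-x(0))$, where $h$ is the derivative of $\phi^*$.

Suppose $h(u)>k\,h(v)$ for some $u,v>0$, and take $C=Mu+v$. Then $x(0)\ge Mu$, so the total allocation
is at most $C+(k-1)v$, whereas the optimum for the linear utility is $kC$. If there are no such $u,v$,
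then $x(0)=0$. In that case take $C=M+1$ and $\phi(u)=\min(u,1)$, so that $U_\phi(x)=k$ and
$\OPT(\phi)=M+k$. In both cases let $M\to\infty$.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We first observe that, when the weights are far
apart, $\alpha$-fair utilities measure the total allocation to initial segments of a sequence of
classes.

\begin{lemma}\label{lemma:classes}
Let $K_1,\ldots,K_N$ partition $E$, and put $K_{\le T}=K_1\cup\cdots\cup K_T$. Let $Y$ and $Z$ be
nonempty compact subsets of $\re_+^E$. Suppose that no $z\in Z$ satisfies
\begin{equation}\label{eqn:prefix}
 z(K_{\le T})\ge\max_{y\in Y}y(K_{\le T})\qquad(T=1,\ldots,N).
\end{equation}
Then, for each $0<\epsilon<1$, there are positive integer weights $d_e$ such that every $z\in Z$ has
$U_{\phi_\alpha}(z)<\max_{y\in Y}U_{\phi_\alpha}(y)$ for some $\alpha\in(0,\epsilon)$.
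\end{lemma}

\begin{proof}
For an integer $M>1/\epsilon$, let $d_e=2^{M^{2N}-M^{2t}}$ for $e\in K_t$. At $\alpha=M^{-2T-1}$ we have
\[
 2^{-\alpha M^{2N}}U_{\phi_\alpha}(x)=\sum_{t=1}^N2^{-M^{2(t-T)-1}}\sum_{e\in K_t}x(e)^{1-\alpha}.
\]
As $M\to\infty$, the right side tends to $x(K_{\le T})$ uniformly on compact sets. If the conclusion
failed for every $M$, a limit point of the vectors $z$ for which it fails would satisfy
(\ref{eqn:prefix}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a joint distribution.} Set $r(b_0,0)=\infty$. The integrand in (\ref{eqn:r}) is jointly
convex in $(b_0,b)$, so $r$ is convex, and it is lower semicontinuous by Fatou's lemma. Thus $\cR_k$ is
convex and closed. It is also closed under increasing any component. A hyperplane that strictly
separates $\rho$ from $\cR_k$ therefore has a nonnegative normal $w$. Since $\cR_k\subseteq\re_+^k$, we
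may increase $w$ slightly and assume that all $w_i>0$. Choose $\kappa$ with
\begin{equation}\label{eqn:kappa}
 \sum_iw_i\rho_i<\kappa<\inf_{\rho'\in\cR_k}\sum_iw_i\rho_i' .
\end{equation}
If $V$ is uniform on $(0,1)$, then $w_i/V$ has the decreasing density $w_i/t^2$ on $[w_i,\infty)$, and
its quantile function satisfies $G_i(1-t)=w_i/t$. The sum in Theorem~\ref{thm:bllw} is then
$\sum_iw_i\,r(b_0,b_i)$. Hence there are random variables $V_1,\ldots,V_k$, each uniform on $(0,1)$,
with $\sum_iw_i/V_i\ge\kappa$ almost surely.

Let $\theta=\kappa/\min_iw_i$. We claim that, for every positive integer $T$, almost surely
\begin{equation}\label{eqn:round}
 \sum_{i=1}^k\frac{w_i}{\lceil TV_i\rceil}\ge\frac{\kappa}{T+\theta}.
\end{equation}
If all $V_i\ge1/\theta$, this follows from $\lceil TV_i\rceil\le TV_i+1\le(T+\theta)V_i$. If some
$V_i<1/\theta$, then $\lceil TV_i\rceil\le(T+\theta)/\theta$, and the $i$th term alone is large enough.

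\emph{Step 2: the instance.} For $T=1,\ldots,N$, let $K_T$ have one variable for each tuple
$(j_1,\ldots,j_k)\in\{1,\ldots,T\}^k$ such that
\begin{equation}\label{eqn:tuple}
 \sum_{i=1}^k\frac{w_i}{j_i}\ge\frac{\kappa}{T+\theta}.
\end{equation}
Let $E$ be the disjoint union of these classes, and write $j_i(e)$ for the $i$th entry of the tuple
of $e$. Give $e$ the height $j_i(e)$ in ladder $i$. The constraints of that ladder are
\begin{equation}\label{eqn:hard}
 x(\{e:j_i(e)\le l\})\le l\qquad(l=1,\ldots,N).
\end{equation}
Define $y^T$ to be zero outside $K_T$, and on $K_T$ to be $T$ times the probability mass function of
$(\lceil TV_1\rceil,\ldots,\lceil TV_k\rceil)$. By (\ref{eqn:round}), $y^T(K_T)=T$. Since each $V_i$ is
uniform,
\begin{equation}\label{eqn:unit}
 y^T(\{e:j_i(e)=l\})\le1\qquad\text{for all }i\text{ and }l.
\end{equation}
So $y^T\in P$, and $\max_{y\in P}y(K_{\le T})\ge T$.

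\emph{Step 3: no vector serves all initial segments.} Suppose that $z\in\bigcap_i\rho_iP_i$ and
$z(K_{\le T})\ge T$ for all $T$. Then
\[
 \kappa\sum_{T=1}^N\frac1{T+\theta}
 \le\sum_{T=1}^N\frac{\kappa\,z(K_T)}{T+\theta}
 \le\sum_{i=1}^kw_i\sum_{e\in E}\frac{z(e)}{j_i(e)}
 \le\Big(\sum_{i=1}^kw_i\rho_i\Big)\sum_{l=1}^N\frac1l .
\]
The first inequality is summation by parts, using that $1/(T+\theta)$ decreases. The second is
(\ref{eqn:tuple}). The third is summation by parts applied to (\ref{eqn:hard}) scaled by $\rho_i$. The
sums over $T$ and $l$ at the two ends are both $\ln N+O(1)$. This contradicts (\ref{eqn:kappa}) once
$N$ is large.

\emph{Step 4: utilities and unit weights.} Fix such an $N$. Lemma~\ref{lemma:classes}, with $Y=P$ and
$Z=\bigcap_i\rho_iP_i$, gives the conclusion of the theorem for some integer weights $d_e$. Now replace
each variable $e$ by $d_e$ copies of unit weight, with the same heights as $e$. Splitting $y(e)$
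equally among the copies preserves feasibility and utility. Adding up the copies of each variable
preserves the scaled constraints and, by concavity, does not decrease the utility. So the conclusion
holds in the new instance too.
\end{proof}

The same proof shows that $\gamma_k$ is sharp for bandwidth allocation. A link is a polymatroid on the
flows that use it, with $g(A)$ equal to the capacity for all nonempty $A$. Introduce a link $(i,l)$ of
unit capacity for each $i$ and $l$, and let flow $e$ use the $k$ links $(i,j_i(e))$. These constraints
imply (\ref{eqn:hard}), and $y^T$ satisfies them by (\ref{eqn:unit}).

\section{Two Other Forms of the Constraints}
\label{sec:other}

One system of ascending constraints can be written in three ways: with upper bounds on partial sums
and a utility, with lower bounds and a cost, or with a fixed total. The taut string solves all three.
With several systems the three forms separate, and we now treat the last two.

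\subsection{Lower bounds on the partial sums}

Reverse the inequalities in (\ref{eqn:ladders}), allow zero heights, and let $P'$ be the resulting
feasible set. Let $W_\phi(x)=\sum_ed_e\phi(x(e)/d_e)$, where $\phi:[0,\infty)\to\re$ is now a convex
nondecreasing \emph{cost}.

\begin{prop}\label{prop:cover}
There is an $x\in P'$ with $W_\phi(x/k)\le\min_{y\in P'}W_\phi(y)$ for every cost $\phi$. The number
$k$ cannot be replaced by a smaller one.
\end{prop}

\begin{proof}
Let $x^i$ be the taut-string solution of the $i$th system with total $C_i(n)$. A vector that satisfies
this system dominates one that satisfies it with total $C_i(n)$, as we see by truncating the partial
sums. So $x^i$ minimizes every $W_\phi$ subject to the $i$th system alone \cite{Vei}. The
componentwise maximum $x$ of $x^1,\ldots,x^k$ lies in $P'$, and for $y\in P'$,
\[
 W_\phi(x/k)\le W_\phi\Big(\frac1k\sum_ix^i\Big)\le\frac1k\sum_iW_\phi(x^i)\le W_\phi(y).
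\]
For sharpness take variables $0,1,\ldots,k$ with weights $1,M,\ldots,M$. Let the $i$th order begin with
$0,i$, with heights $0,1,\ldots,1$, so that the system reads $x(0)+x(i)\ge1$. Suppose $x$ works with
$\gamma$ in place of $k$. The cost $\max(u-1/M,0)$ has minimum zero, so $x(0)\le\gamma/M$. The linear
cost has minimum one, so $\gamma\ge x(E)\ge k-(k-1)\gamma/M$. Let $M\to\infty$.
\end{proof}

\subsection{A fixed total}

Suppose finally that the total is prescribed and that upper bounds on single variables are allowed,
as in problem $\Pi$ of \cite{AS}. Then no function of $k$ bounds the loss.

\begin{prop}\label{prop:equality}
For every $N\ge1$ there is an instance with two ladders, a prescribed total, one upper bound and at
most $(N+1)2^N+1$ variables, in which $\gamma x$ is universal for a feasible $x$ only if $\gamma>N/4$.
\end{prop}

\begin{proof}
Let $m=2^N$ and $h(u,v)=m+1-u-v$ for $(u,v)\in\{1,\ldots,m\}^2$. For $1\le T\le N$, let $K_T$ be the set
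of pairs with $h=2^{N-T}$. Let $K_{N+1}$ consist of the pairs with $h=0$ and the pair $(m,m)$. The
variable $(u,v)$ has height $u$ in the first ladder and $v$ in the second. We require $x(E)=m$ and
$x(m,m)\le1$. Let $Y$ be the feasible set.

For $T\le N$ and $p=2^{N-T}$, put $1/p$ on each of the $m-p$ pairs of $K_T$, put $1-1/p$ on each pair
with $h=0$, and put $1$ on $(m,m)$. This vector is feasible and gives $2^T-1\ge2^{T-1}$ to $K_T$.

Every $x\in Y$ puts mass at least $m-l$ on the pairs with $u>l$. Summing over $0\le l<m$ gives
$\sum u\,x(u,v)\ge m(m+1)/2$, and the same holds for $v$. Hence $\sum h(u,v)x(u,v)\le0$, and so
\[
 \sum_{T=1}^N2^{N-T-1}x(K_{\le T})\le\sum_{T=1}^N2^{N-T}x(K_T)\le(m-1)\,x(m,m)<m .
\]
If $(N/4)\,x(K_{\le T})\ge2^{T-1}$ for all $T\le N$, the left side would be at least $m$.
Lemma~\ref{lemma:classes}, with $Z=(N/4)Y$, now supplies weights for which no vector in $Z$ is
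universal. Utilities are nondecreasing, so smaller factors fail as well.
\end{proof}

\section{Conclusion}

The taut string is optimal for all $d$-separable utilities under one system of ascending constraints.
We showed that under $k$ systems this property can be restored by enlarging them by factors
$\rho\in\cR_k$, and in general by no others. With equal factors the loss is exactly
$\gamma_k\sim\ln k$, whereas maximizing a fixed smooth, strictly concave utility can lose a factor
$k$. The loss is exactly $k$ for lower bounds and costs, and it is unbounded for two systems with a
prescribed total and upper bounds. Our algorithm solves up to quadratically many scalar equations.
We do not know whether the factor $\gamma_k$ can be attained in time nearly linear in $kn$.

\appendix

\section{Proof of correctness and universality}

We prove Theorem~\ref{thm:upper} in three steps.
\begin{enumerate}
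\item Every stage is well defined, and Subroutine~\ref{sub:peel} finds the required set.
\item The variables of a stage can be inserted one at a time so that each has price at most one just
after its insertion. This gives the scaled constraints and bounds a potential.
\item At the end of a stage every variable set so far has price at least one. The potential then
bounds what any feasible vector can give to these variables.
\end{enumerate}

\subsection{The stages}

At a given stage, call a nonempty $S\subseteq R$ \emph{saturated at} $\lambda$ if $Q(S,\lambda)\ge1$.
Prices are nondecreasing in $z$ by Lemma~\ref{lemma:level}(b). Hence a union of sets saturated at
$\lambda$ is saturated at $\lambda$.

\begin{lemma}\label{lemma:defined}
At every stage $j$, equation (\ref{eqn:root}) has a unique solution for each nonempty $S\subseteq R$,
and there is a largest set $S_j$ that minimizes $\lambda(S)$. Moreover $0<\lambda_1<\lambda_2<\cdots$.
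\end{lemma}

\begin{proof}
For $0<\lambda<\lambda'$ we have
$z+\lambda d_S\le z+\lambda'd_S\le(\lambda'/\lambda)(z+\lambda d_S)$. By Lemma~\ref{lemma:level}(b),
$Q(S,\cdot)$ is therefore continuous on $(0,\infty)$, and it tends to infinity. By
Lemma~\ref{lemma:level}(c) it is strictly increasing. It remains to find a point at which it is below
one, and we do this by induction on $j$.

At the first stage $z=0$, and $Q(S,\lambda)\to0$ as $\lambda\to0$ by homogeneity of the levels. At
stage $j>1$, suppose that $Q(S,\lambda_{j-1})\ge1$. Then $S\cup S_{j-1}$ was saturated at
$\lambda_{j-1}$ in stage $j-1$, which contradicts the choice of $S_{j-1}$. So $\lambda(S)$ exists, is
unique, and exceeds $\lambda_{j-1}$.

In either case the minimizers of $\lambda(S)$ are exactly the sets saturated at $\lambda_j$, and their
union is the largest one.
\end{proof}

\begin{lemma}\label{lemma:peel}
Subroutine~\ref{sub:peel} returns $(S_j,\lambda_j)$.
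\end{lemma}

\begin{proof}
Suppose that the current set $S$ strictly contains $S_j$. Then $\lambda(S)>\lambda_j$. For $e\in S_j$,
Lemma~\ref{lemma:level}(c) gives
\[
 q\big(e;z+\lambda(S)d_S\big)>q\big(e;z+\lambda_jd_{S_j}\big)\ge1 .
\]
The deleted element has price exactly one, so it is not in $S_j$. The sequence of sets therefore
reaches $S_j$, and all the sets before it have $\lambda(S)>\lambda_j$.
\end{proof}

A stage solves $|R|$ equations and removes at least one element from $R$. So at most $n(n+1)/2$
equations are solved in all.

\subsection{Feasibility and a potential}

Call the passage from $x$ to $x'=x+\delta\mathbf 1_e$, where $\delta>0$, a \emph{cheap step} if
$q(e;x')\le1$. Let $z^j$ be the vector at the end of stage $j$, with $z^0=0$.

\begin{lemma}\label{lemma:order}
Each $z^j$ can be reached from the zero vector by cheap steps.
\end{lemma}

\begin{proof}
At stage $j$, every nonempty $S\subseteq S_j$ has $\lambda(S)\ge\lambda_j$ and hence
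$Q(S,\lambda_j)\le1$. So there is an $e\in S$ for which the step from
$z^{j-1}+\lambda_jd_{S\setminus\{e\}}$ to $z^{j-1}+\lambda_jd_S$ is cheap. Start with $S=S_j$ and remove
such elements until none is left. Read backwards, this is a sequence of cheap steps from $z^{j-1}$ to
$z^j$.
\end{proof}

Define the potential
\[
 \Phi(x):=\sum_{i\in I}\Phi_i(x),\qquad
 \Phi_i(x):=\int_0^\infty\psi_i'(s)\,g_i\big(A_i(s;x)\big)\,ds .
\]

\begin{lemma}\label{lemma:cheap}
If $x$ can be reached from the zero vector by cheap steps, then its restriction to $E_i$ lies in
$r(b_0,b_i)P(g_i)$ for every $i$, and $\Phi(x)\le x(E)$.
\end{lemma}

\begin{proof}
Both claims hold at the zero vector. Assume them for $x$, and let $x'=x+\delta\mathbf 1_e$ be a cheap
step. Only the polymatroids $i\in I(e)$ are affected. Write $r_i=r(b_0,b_i)$ and
$\ell_i=\ell_i(e;x')$.

Since $\psi_i(\ell_i)\le q(e;x')\le1$, (\ref{eqn:ode}) gives $\ell_i\le r_i$. By
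Lemma~\ref{lemma:level}(d), $F_i(s;x')=F_i(s;x)=0$ for all $s>r_i$. By continuity $F_i(r_i;x')=0$,
which is the first claim for $x'$.

The function $F_i(\cdot\,;x)$ is piecewise linear, equals $x(E_i)$ at zero, and vanishes for large
$s$. Away from its breakpoints its derivative is $-g_i(A_i(s;x))$. Integration by parts gives
\[
 \Phi_i(x)=\psi_i'(0)\,x(E_i)+\int_0^\infty\psi_i''(s)\,F_i(s;x)\,ds .
\]
As $\psi_i''\ge0$, Lemma~\ref{lemma:level}(d) yields
\[
 \Phi_i(x')-\Phi_i(x)\le\delta\Big(\psi_i'(0)+\int_0^{\ell_i}\psi_i''(s)\,ds\Big)=\delta\,\psi_i'(\ell_i).
\]
Summing over $i\in I(e)$ and using (\ref{eqn:ode}) and (\ref{eqn:budget}), we obtain
\[
 \Phi(x')-\Phi(x)\le\delta\Big(\sum_{i\in I(e)}b_i+b_0\,q(e;x')\Big)\le\delta .
\]
This is the second claim for $x'$.
\end{proof}

Lemmas~\ref{lemma:order} and~\ref{lemma:cheap} prove part (a) of Theorem~\ref{thm:upper}.

\subsection{Universality}

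\begin{lemma}\label{lemma:dual}
For $x\in\re_+^E$ and $y\in P$, we have $\sum_{e\in E}y(e)\,q(e;x)\le\Phi(x)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:level}(a) and $\psi_i(0)=0$,
\[
 \sum_{e\in E_i}y(e)\,\psi_i\big(\ell_i(e;x)\big)=\int_0^\infty\psi_i'(s)\,y\big(A_i(s;x)\big)\,ds\le\Phi_i(x),
\]
because $y(A)\le g_i(A)$ for $A\subseteq E_i$. Now sum over $i$.
\end{proof}

Let $J$ be the number of stages, let $z=z^J$ be the output, and put $L_j=S_1\cup\cdots\cup S_j$. An
element of $S_t$ has price at least one at $z^t$, and prices do not fall afterwards. So
$q(e;z^j)\ge1$ for all $e\in L_j$. For $y\in P$, Lemmas~\ref{lemma:order}--\ref{lemma:dual} give
\begin{equation}\label{eqn:levelsets}
 y(L_j)\le\sum_{e\in E}y(e)\,q(e;z^j)\le\Phi(z^j)\le z^j(E)=z(L_j).
\end{equation}
Since $z(e)=\lambda_jd_e$ on $S_j$ and the $\lambda_j$ increase, the sets $L_j$ are exactly the nonempty
sets $L$ in part (b) of Theorem~\ref{thm:upper}. This proves (b).

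Finally, let $\phi$ be a utility. Let $\eta_j$ be its right derivative at $\lambda_j>0$, and put
$\eta_{J+1}=0$. Then $\eta_1\ge\cdots\ge\eta_J\ge\eta_{J+1}$. For $y\in P$, concavity, summation by
parts and (\ref{eqn:levelsets}) give
\[
 U_\phi(y)-U_\phi(z)\le\sum_{j=1}^J\eta_j\big(y(S_j)-z(S_j)\big)
 =\sum_{j=1}^J(\eta_j-\eta_{j+1})\big(y(L_j)-z(L_j)\big)\le0 .
\]
This proves (c) and completes the proof of Theorem~\ref{thm:upper}. \hfill$\Box$

\end{document}
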